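# A Short Proof That Ascending Deferred Acceptance Is Capacity Efficient

Claude

*Autonomous unpublished manuscript*

*Highsmith's Ascending Deferred Acceptance offers waiting children to adoptive homes that may decline them. Under strict preferences it is weakly fair, non-wasteful, capacity efficient, and patience-free along every history it can generate. We prove this from the definitions with one first-rejection argument. The proof also shows that, in each period, no weakly fair and patience-free matching places more children or gives any child a better home. Separately, we give a counterexample to the strategy-proofness of Highsmith's Home Endowed Deferred Acceptance, and show that truthful reporting and immediate acceptance are optimal when the other homes accept their offers.* (JEL D47)

A home that expects a better adoption offer tomorrow has a reason to refuse a child today. Highsmith (2024) studies mechanisms that remove this reason by never improving on a declined offer. To do so without creating justified envy, a matchmaker must sometimes leave homes empty. His main theorem (his Theorem 2) says that Ascending Deferred Acceptance (ADA) meets both requirements and leaves a minimal set of homes empty. This last property, capacity efficiency, is the substantial part of the theorem.

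The original proof follows the homes. Given a rival matching, it builds an auxiliary market from the homes that the rival fills and takes the child-optimal stable matching there. It compares that matching with a round of ADA through the comparative statics theorem of Crawford (1991). It then compares it with the rival through the theorem that deferred acceptance is worst for the receiving side (Gusfield and Irving 1989).

We follow the children. If the rival is weakly fair and patience-free, then no child is ever rejected in ADA by her partner in the rival, because the first such rejection would exhibit justified envy. So ADA places every child that the rival places, and counting finishes the proof (Theorem 1). We need no auxiliary market, no comparison between the outcomes of different rounds, and no cited theorem. The conclusion is also stronger: it gives maximum size and child-optimality, where the original gives maximality under set inclusion.

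One point of scope needs care. ADA consults only a home's latest offer, so its patience-freeness holds at the histories it can generate, with arbitrary responses by homes. It can fail at a history produced by another mechanism. The same proof covers a variant that agrees with ADA in every play and has all four properties at every history.

Highsmith's other principal result (his Theorem 3) asserts that Home Endowed Deferred Acceptance is strategy-proof. That assertion fails when other homes may decline (Proposition 1). We prove it under the added hypothesis that they accept (Theorem 2). The proof of the main theorem does not use this material.

### Literature Contribution

The model, the mechanisms, and the four properties in Theorem 1 are due to Highsmith (2024). The device of examining a first rejection comes from the optimality proof of Gale and Shapley (1962).

The closest general results concern fair matching under constraints. Kamada and Kojima (2024) show that a student-optimal fair matching exists when each school's feasible sets are closed under taking subsets, and that a cumulative offer algorithm finds it. One period of our model is a special case, so the existence of a child-optimal matching is not new. Ehlers and Yenmez (2026) extend the algorithmic result to all proposal orders. They show that schools retain their partners from any fixed fair matching, an invariant of the same kind as ours. Krishnaa et al. (2019, Lemma 13) bound the size of an envy-free matching by showing that a stable matching places every resident that it places.

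These papers do not treat ADA, which closes homes and restarts. Our contribution is to observe that the first-rejection argument passes through all the closures and restarts at once, and that this alone yields capacity efficiency.

### Paper Organization

Section I sets out the model. Section II defines ADA and states the main theorem. Section III treats incentives, and section IV concludes. Appendix A proves both theorems.

## I  Model

### I.A  Primitives

Finitely many children and homes arrive during periods $1,\dots,T$. A match between child $c$ and home $h$ is worth $U_c(h)$ to the child and $V_h(c)$ to the home. A partner is *acceptable* if the match has nonnegative utility. Homes pay a waiting cost $w\ge 0$ per period. If $h$ arrived in period $\tau_h$, the *value* to it of an offer of $c$ in period $t$ is
$$V_h^t(c)=V_h(c)-(t-\tau_h)w.$$
Children's waiting costs play no role below.

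**Assumption 1.** Preferences are strict. No agent assigns the same utility to two partners, and being unmatched ranks strictly below every acceptable partner and strictly above every unacceptable one.

The last clause only settles ties at utility zero. It is implicit in the original proof, which applies theorems for strict preferences. We maintain Assumption 1 throughout and write $\succ_i$ and $\succeq_i$ for agent $i$'s strict and weak preference.

### I.B  Dynamic Matching

In each period the matchmaker offers a one-to-one matching $\mu$ of the available children and homes. We write $\mu(i)$ for the partner of $i$, with $\mu(i)=i$ if there is none, and $|\mu|$ for the number of pairs. Each matched home accepts or declines. A home that accepts leaves with its child, and everyone else remains available.

A *history* records the earlier offers and responses. A *mechanism* chooses a matching at each history. It *generates* a history if it made all the offers in that history, whatever the responses were.

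### I.C  Fairness and Efficiency

Fix a period $t$ and a history. A matching $\mu$ is *individually rational* if every matched agent has an acceptable partner. A pair $(c,h)$ *blocks* $\mu$ if $h\succ_c\mu(c)$ and $c\succ_h\mu(h)$. A blocking pair has *justified envy* if $h$ is matched. An individually rational matching is *fair* if no pair blocks it, and *weakly fair* if no pair has justified envy.

The matching $\mu$ is *patience-free* if, for every matched home $h$, the value $V_h^t(\mu(h))$ is at most the value that each earlier offer to $h$ had when it was made. Let $\phi$ be the set of weakly fair and patience-free matchings. The matching $\mu$ is *capacity efficient* if no $\nu\in\phi$ matches a strict superset of the homes that $\mu$ matches.

A mechanism has one of these properties at a history if its matching does. It is *non-wasteful* if, whenever no offer has been declined, it leaves no mutually acceptable child and home both unmatched.

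## II  Weakly Fair and Patience-Free Mechanisms

### II.A  Ascending Deferred Acceptance

In period $t$, ADA acts on the available agents as follows.

**Step 0:** Give each home $h$ a *ceiling* $b_h$, equal to the value that its latest offer had when made, or to $+\infty$ if it has had no offer. All homes start *open*.

**Step 1:** Run child-proposing deferred acceptance (DA) from the beginning. That is, repeat the following until no child can propose.

- Each child who is not being held proposes to her best acceptable home that she has not tried in this run.
- Each open home holds its best acceptable proposer and rejects the rest. Each closed home rejects everyone.

**Step 2:** If no home $h$ holds a child $d$ with $V_h^t(d)>b_h$, output the held pairs. Otherwise *close* every such home for the rest of the period and return to Step 1.

Closing a home is Highsmith's operation of making every child unacceptable to it. We call each execution of Step 1 a *round*. Every round but the last closes an open home, so the procedure ends.

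Let ADA\* be the same procedure with $b_h$ equal to the *least* value of an earlier offer to $h$, again $+\infty$ if there is none.

**Theorem 1.** *Under Assumption 1, ADA is weakly fair, non-wasteful, and capacity efficient at every history, and patience-free at every history it generates. ADA\* has all four properties at every history. Moreover, at every history, the output $\mu$ of either mechanism satisfies*
$$\mu(c)\succeq_c\nu(c)\ \text{ for every child } c,\qquad |\mu|\ge|\nu|,$$
*for every $\nu\in\phi$.*

*Proof.* See Appendix A. ∎

A home can reject an acceptable child for two reasons: it holds someone better, or it is closed. For a child within the home's ceiling, both reasons imply that a better child has proposed at some point. That fact is all the Gale–Shapley argument needs, and the round in which the proposal was made does not matter.

### II.B  Histories

The restriction on ADA's patience-freeness cannot be removed. Let $w=1$, and let one home and two children arrive in period 1. Both children find the home acceptable, and $V_h(c_1)=1$, $V_h(c_2)=4$. Suppose that the home declined $c_1$ in period 1, at value 1, and $c_2$ in period 2, at value 3. In period 3, ADA offers $c_2$ at value 2, which improves on the first offer.

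ADA could not have generated this history. On the histories it does generate, the latest offer has the least value, so ADA and ADA\* coincide.

## III  Strategic Incentives

### III.A  Manipulability

Now let each home report at the outset which children are acceptable. The matchmaker sees the home's true utility for these children and treats the others as unacceptable. A home's *plan* is a report together with a decision to accept or decline in each period. Its payoff is $V_h^t(c)$ if it adopts $c$ in period $t$, and $-(T-\tau_h)w$ if it never adopts. A mechanism is *strategy-proof* if reporting truthfully and always accepting is a best response to all plans of the other homes.

### III.B  Home Endowed Deferred Acceptance

Home Endowed Deferred Acceptance (HEDA) fixes compact intervals $E_0,\dots,E_N$, each lying strictly below its predecessor. The *endowment* of $h$ in period $t$ is $E_{t-\tau_h}$, or $\{\min E_N\}$ if $t-\tau_h>N$.

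The *list* of $h$ in period $t$ consists of the available children $c$ who are reported acceptable, have $V_h(c)\ge0$, and have $V_h^t(c)$ in the endowment. It is ordered by $V_h$. In each period, HEDA runs home-proposing DA on these lists.

**Proposition 1.** *There are endowments and a two-period market for which HEDA is not strategy-proof.*

*Proof.* Take $T=2$, $w=1$, $E_0=[4,6]$, and $E_1=[0,3]$. Three homes and two children arrive in period 1. The table gives the homes' utilities and their truthful lists, before departed children are removed.

| Home | $V_h(c_1)$ | $V_h(c_2)$ | List at $t=1$ | List at $t=2$ |
|---|---|---|---|---|
| $h_0$ | 3 | 5 | $c_2$ | $c_1$ |
| $h_1$ | 5 | 6 | $c_2,c_1$ | empty |
| $h_2$ | 6 | 5 | $c_1,c_2$ | empty |

Both children find all homes acceptable, with
$$h_1\succ_{c_1}h_2\succ_{c_1}h_0,\qquad h_2\succ_{c_2}h_0\succ_{c_2}h_1.$$
Let $h_1$ and $h_2$ report truthfully, with $h_1$ always accepting and $h_2$ always declining. Let $h_0$ always accept.

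Suppose that $h_0$ is truthful. In period 1, $c_2$ rejects $h_1$ for $h_0$, then $c_1$ rejects $h_2$ for $h_1$, and then $c_2$ rejects $h_0$ for $h_2$. Home $h_1$ adopts $c_1$. Only $c_2$ remains in period 2, so $h_0$ never adopts and receives $-1$.

Suppose instead that $h_0$ reports $c_2$ unacceptable. In period 1, $h_1$ adopts $c_2$ and $h_2$ declines $c_1$. In period 2, $h_0$ adopts $c_1$ and receives $2$. ∎

In this example $h_0$ is an interrupter in the sense of Kesten (2010). It changes the other homes' offers while remaining unmatched, which Case 1 of Highsmith's proof incorrectly rules out. If the other homes accept, however, such a change does not affect who remains in the market.

**Theorem 2.** *Under Assumption 1, HEDA is individually rational, and patience-free at every history it generates. If all other homes always accept, then, whatever they report, it is a best response for a home to report truthfully and always accept.*

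*Proof.* See Appendix A. ∎

## IV  Conclusion

ADA never rejects a pair that belongs to a weakly fair and patience-free matching. Child-optimality, maximum size, and capacity efficiency all follow from this fact. Like the original theorem, these conclusions compare matchings at a fixed history. They do not say that ADA maximizes adoptions over the whole horizon.

## Appendix A: Proofs

### Proof of Theorem 1

Fix a period $t$ and a history, and let $\mu$ be the output of ADA or ADA\*.

(i) *Weak fairness.* Only acceptable proposals are made and held, so $\mu$ is individually rational. If $h$ is matched and $h\succ_c\mu(c)$, then $c$ proposed to $h$ in the last round. Home $h$ kept its best proposer, so $\mu(h)\succ_h c$.

(ii) *Patience-freeness.* The stopping rule gives $V_h^t(\mu(h))\le b_h$ for every matched $h$. For ADA\* this is patience-freeness. Along a history generated by ADA, it says that each offer to $h$ is worth at most the preceding one, and hence at most every earlier one.

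(iii) *Non-wastefulness.* If no offer has been declined, then no available home has had an offer, so no home closes. An unmatched child has proposed to every home acceptable to her, and each of these that finds her acceptable ends up matched.

(iv) *Optimality and capacity efficiency.* Fix $\nu\in\phi$. We claim that **no child is ever rejected by her partner in $\nu$.**

Otherwise take an earliest such rejection over all rounds, say of $c$ by $h=\nu(c)$. Then $h$ has already received a proposal from some child $d\succ_h c$:

- If $h$ is open, take the child that it holds in preference to the acceptable child $c$.
- If $h$ is closed, take the child that it held on closing. Then $V_h^t(d)>b_h\ge V_h^t(c)$, where the second inequality holds because $\nu$ is patience-free.

Before making that proposal, $d$ had been rejected by every home she prefers to $h$. By our choice of an earliest rejection, none of those homes is $\nu(d)$. Nor is $h$, since $d\ne c$. As $h$ is acceptable to $d$, it follows that $h\succ_d\nu(d)$. Thus $(d,h)$ has justified envy in $\nu$, a contradiction.

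By the claim, a child matched in $\nu$ ends the last round at her partner in $\nu$ or at a better home. Together with individual rationality, this gives $\mu(c)\succeq_c\nu(c)$ for all $c$. In particular, $\mu$ matches every child that $\nu$ matches, so $|\mu|\ge|\nu|$. Hence $\nu$ cannot match a strict superset of the homes that $\mu$ matches. ∎

### Proof of Theorem 2

(i) *Individual rationality and patience-freeness.* Only acceptable proposals are made and held. The value of each offer lies in the current endowment, and no point of a later endowment exceeds a point of an earlier one.

(ii) *Three facts about one period.* Treat the lists as the homes' preferences, with unlisted children unacceptable, and let $\mu$ be the outcome of home-proposing DA. It is fair: a home that prefers $c$ to its outcome was rejected by $c$, who finds it unacceptable or holds a better home. Every home weakly prefers $\mu$ to every fair matching, by part (iv) above with the sides exchanged and all ceilings infinite.

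Fact (a) below is due to McVitie and Wilson (1970). Fact (c) is a case of the theorem of Dubins and Freedman (1981) and Roth (1982), and we derive it by the truncation argument of Hatfield and Milgrom (2005).

(a) *All fair matchings match the same agents.* Let $\nu$ be fair. By optimality, every home matched in $\nu$ is matched in $\mu$. Every child $c$ matched in $\mu$ is matched in $\nu$, since otherwise $c$ and $\mu(c)$ would block $\nu$. So $|\nu|\le|\mu|\le|\nu|$, and both inclusions are equalities.

(b) *If a home unmatched in $\mu$ deletes children from its list, DA matches the same agents as before.* Indeed, $\mu$ remains fair, and (a) applies.

(c) *No home obtains a better child by deleting children from its list.* Suppose that a deletion by $h$ yields $\mu'$ with $\mu'(h)=c\succ_h\mu(h)$. Run DA with the original list of $h$ cut off just after $c$. If $h$ were matched, the outcome would be fair for the original lists and better for $h$ than $\mu$, contrary to optimality. So $h$ is unmatched, and by (b) it is also unmatched when it lists only $c$. But $\mu'$ is fair when $h$ lists only $c$, and it matches $h$. This contradicts (a).

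(iii) *Incentives.* Compare the play in which $h$ is truthful and always accepts with the play under any other plan of $h$. Given the available children, a misreport can only delete children from the list of $h$.

Suppose that the two plays have the same available agents in some period, and that $h$ receives no offer then in the truthful play. By (b), the same agents are matched in both plays. They do not include $h$, so all of them leave, and the plays have the same available agents in the next period.

By induction, $h$ receives no offer in the other play before its first offer in the truthful play. If that first offer never comes, the two payoffs are equal. Otherwise, suppose that it is an offer of $c$ in period $k$, at which point the available agents still agree. By (c), the other plan yields no better offer in period $k$. Any later offer is worth at most $V_h^k(c)$, by the ordering of the endowments. Never adopting pays $-(T-\tau_h)w\le V_h^k(c)$. So the other plan does not increase the payoff of $h$. ∎

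## Works Cited

Crawford, Vincent P. "Comparative Statics in Matching Markets." *Journal of Economic Theory*, vol. 54, 1991, pp. 389–400.

Dubins, Lester E., and David A. Freedman. "Machiavelli and the Gale–Shapley Algorithm." *American Mathematical Monthly*, vol. 88, 1981, pp. 485–494.

Ehlers, Lars, and M. Bumin Yenmez. "Priority Blockers: Welfare and Incentives in Matching under General Constraints." arXiv:2609.25481, 2026.

Gale, David, and Lloyd S. Shapley. "College Admissions and the Stability of Marriage." *American Mathematical Monthly*, vol. 69, 1962, pp. 9–15.

Gusfield, Dan, and Robert W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

Hatfield, John William, and Paul R. Milgrom. "Matching with Contracts." *American Economic Review*, vol. 95, 2005, pp. 913–935.

Highsmith, Terence, II. "A Dynamic Matching Framework for Faster Child Adoptions." arXiv:2411.09817, first posted 2024.

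Kamada, Yuichiro, and Fuhito Kojima. "Fair Matching under Constraints: Theory and Applications." *Review of Economic Studies*, vol. 91, 2024, pp. 1162–1199.

Kesten, Onur. "School Choice with Consent." *Quarterly Journal of Economics*, vol. 125, 2010, pp. 1297–1348.

Krishnaa, Prem, Girija Limaye, Meghana Nasre, and Prajakta Nimbhorkar. "Envy-freeness and Relaxed Stability under Lower Quotas." arXiv:1910.07159, 2019.

McVitie, D. G., and L. B. Wilson. "Stable Marriage Assignment for Unequal Sets." *BIT*, vol. 10, 1970, pp. 295–309.

Roth, Alvin E. "The Economics of Matching: Stability and Incentives." *Mathematics of Operations Research*, vol. 7, 1982, pp. 617–628.
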